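# STEPSIZE-INDEPENDENT ERROR BOUNDS FOR LOW-RANK TIME INTEGRATION WITHOUT A TANGENCY ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust error bounds for dynamical low-rank integrators assume that the vector field is nearly tangent to the low-rank manifold. Good low-rank approximability of the solution does not imply this. We analyze a deterministic integrator with a fixed maximal rank $k$, which subtracts the first discarded singular value from all retained ones. Suppose that the solution has approximations of rank $i$ with errors $\varepsilon_i$ in the $W^{1,1}$ norm in time. For Lipschitz vector fields and solutions of class $C^{p+1}$, we prove that the error is $O(\delta+\varepsilon_r+h^p)$ for initial error $\delta$ and every stepsize $h$, provided that $k$ exceeds a constant times $\sum_{i<r}(1+\log(\varepsilon_i/\varepsilon_r))$. The rank condition does not involve the number of steps, and algebraic approximation rates are attained without logarithmic loss. The result extends to tensor trains of order $d$, with a factor $(d-1)^2$ in the rank condition. We also show that the logarithm in this condition cannot be dropped for any memoryless truncation rule that acts by reducing singular values.

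**Key words.** dynamical low-rank approximation, tensor train, soft thresholding, a priori error bound, polar decomposition

**AMS subject classifications.** 15A18, 65F55, 65L05, 65L70

## 1. Introduction

A large matrix or tensor differential equation

$$\dot A(t)=F(t,A(t)),\qquad 0\le t\le T, \tag{1.1}$$

can often be solved only if the approximation is kept in a factorized form of small rank. Dynamical low-rank approximation [11] does this by solving $\dot Y=P(Y)F(t,Y)$, where $P(Y)$ projects onto the tangent space of a fixed-rank manifold. Kieri, Lubich, and Walach [9] proved that the projector-splitting integrators of [14, 15] have an error $O(\delta+\varepsilon+h)$, with constants independent of small singular values. Here $\delta$ is the initial error, $h$ is the stepsize, and $\varepsilon$ comes from the hypothesis

$$\|F(t,Y)-P(Y)F(t,Y)\|\le\varepsilon\quad\text{for all $Y$ on the manifold near the solution.} \tag{1.2}$$

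Versions of this hypothesis also underlie the analysis of later robust integrators, for example in [5, 6, 10, 20].

One would prefer to assume only that the exact solution is close to a low-rank curve. For explicitly given matrices, a bound of this kind is stated in [9, section 2.6.1]: if $A=X+R$ with $X$ of low rank, the error is controlled by $R(0)$ and $\dot R$, for any stepsize. However, such a decomposition does not imply (1.2), and without (1.2) the bound fails (see section 2.1). Our aim is to determine *to what extent approximability of the solution alone can guarantee accuracy at a fixed rank, uniformly in the stepsize*.

We measure approximability in the norm

$$\|R\|_V=\|R(0)\|+\int_0^T\|\dot R(t)\|\,dt,$$

where $\|\cdot\|$ is the Frobenius norm. Suppose that $A$ is within $\varepsilon_i$ of a curve of rank at most $i$, with $\varepsilon_0\ge\dots\ge\varepsilon_r>0$, and put

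$$r_{\rm eff}=\sum_{i=0}^{r-1}\Big(1+\log\frac{\varepsilon_i}{\varepsilon_r}\Big). \tag{1.3}$$

In section 2 we study a step-truncation method that shrinks the retained singular values. For Lipschitz $F$, a solution of class $C^{p+1}$, and any rank $k\ge Cr_{\rm eff}$, we prove the error bound $O(\delta+\varepsilon_r+h^p)$. The method uses no tolerance and no knowledge of $r$ or $\varepsilon_i$. For algebraically decaying $\varepsilon_i$ we have $r_{\rm eff}=O(r)$, so the best possible rate in $k$ is attained. The bound survives the limit $h\to0$, which leads to dynamical low-rank approximation with one additional damping term. Section 3 gives the extension to tensor trains.

The truncation rule is not new. It is the matrix form of the counter decrement of Misra and Gries [16], and it is applied to Gram matrices in the Frequent Directions algorithm [8, 13]. The analysis there uses that the increments are positive semidefinite. Step-truncation methods are studied in [10, 18], and soft thresholding of hierarchical tensors in [4].

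The work closest to our aim is that of Bachmayr, Dolbeault, and Sachsenmaier [2], extended to tensors in [3]. It avoids (1.2) by thresholded iterations with adaptive ranks. The rank bounds in [2] contain a factor $h^{-3}$. Rank-controlled step truncation for matrices is analyzed in [7], where shrinkage is mentioned as a possible modification. For given data independent of the random choices, randomized sketches yield nearly best approximations [19]. The main new tool in the present paper is a Lyapunov function, the nuclear norm of a bordered matrix, which turns an additive low-rank perturbation into a multiplicative one.

Section 4 contains lower bounds. No memoryless rule that reduces singular values has an error $O(\varepsilon_r)$ for all data and stepsizes at a fixed rank, when $r\ge12$. For our method and given data with $\varepsilon_i=e^{-i}$, the worst-case error is $\exp(-\Theta(\sqrt k))$.

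The method needs leading singular vectors of the full update, rather than only its tangential part, and it does not conserve norm or energy. The numerical constants in our rank conditions are large and have not been optimized.

## 2. The shrinkage integrator for matrix differential equations

We begin with an example, then describe the method, and finally state and prove its error bounds. Matrices are complex and of size $n_1\times n_2$. We write $\|\cdot\|_2$ and $\|\cdot\|_*$ for the spectral and nuclear norms. The singular values $\sigma_1\ge\sigma_2\ge\cdots$ are extended by zeros. For an invertible square matrix $M$ we put $|M|=(M^*M)^{1/2}$ and $\operatorname{pol}(M)=M|M|^{-1}$.

### 2.1. A motivating example

Examples of the following type are well known; see the discussion in [2, section 1.2]. Let $n>k\ge2$ and

$$A(t)=\operatorname{diag}(2^{-1},\dots,2^{-n})+t\,e_ne_n^*,\qquad 0\le t\le1.$$

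Keeping the first $k-1$ diagonal entries and the last one gives $A=X+R$, with $X$ of rank $k$, $\dot R=0$, and $\|R\|\le2^{1-k}$.

Let $Y_0=USV^*$ be the best rank-$k$ approximation of $A(0)$. Since $\dot AV=0$ and $U^*\dot A=0$, both the dynamical low-rank approximation and the projector-splitting integrator stay at $Y_0$. So does the method that adds each increment and takes a truncated SVD, if $h<2^{-k}$. At $t=1$ the error exceeds $1$, however large $k$ is.

This does not contradict [9, Theorem 2.1], because (1.2) is violated. It shows that (1.2) is also needed in [9, section 2.6.1].

### 2.2. The integration algorithm

For $Z=\sum_j\sigma_ju_jv_j^*$ in singular value form, let

$$\mathcal S_\tau(Z)=\sum_j(\sigma_j-\tau)_+\,u_jv_j^*,\qquad \mathcal T_k(Z)=\mathcal S_{\sigma_{k+1}(Z)}(Z).$$

The matrix $\mathcal T_k(Z)$ has rank at most $k$, and it equals $Z$ if $Z$ has rank at most $k$. With $t_n=nh$, a step of the integrator is

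$$Y_{n+1}=\mathcal T_k(Z_n). \tag{2.1}$$

When $A(t)$ is given by its increments, we take

$$Z_n=Y_n+A(t_{n+1})-A(t_n). \tag{2.2}$$

For (1.1) we use Picard iteration at collocation nodes, as is also done in [2]. Fix distinct nodes $\xi_1,\dots,\xi_p\in[0,1]$. Let $a_{ij}$ and $b_j$ be the integrals of the $j$th Lagrange polynomial over $[0,\xi_i]$ and $[0,1]$, respectively. Then $Z_n$ is computed as follows.

1. Set $W_i^0=Y_n$ for $i=1,\dots,p$.
2. For $l=0,\dots,p-2$, set
$$W_i^{l+1}=\mathcal T_k\Big(Y_n+h\sum_ja_{ij}F(t_n+\xi_jh,W_j^l)\Big).$$
3. Set $Z_n=Y_n+h\sum_jb_jF(t_n+\xi_jh,W_j^{p-1})$.

The function $F$ is evaluated only at matrices of rank at most $k$. If its values there are available in factorized form of rank $O(k)$, the remaining work per step is $O((n_1+n_2)k^2)$ for fixed $p$.

### 2.3. The integrator as a damped projection

Let $Y=USV^*$ have rank $k$, where $U$ and $V$ have $k$ orthonormal columns. First order perturbation theory for the SVD gives

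$$\mathcal T_k(Y+hF)=Y+hP(Y)F-h\|F-P(Y)F\|_2\,U\operatorname{pol}(S)V^*+O(h^2), \tag{2.3}$$

uniformly for bounded $Y,F$ with $\sigma_k(Y)$ bounded away from zero. The method is therefore consistent with

$$\dot Y=P(Y)F(t,Y)-\|F(t,Y)-P(Y)F(t,Y)\|_2\,U\operatorname{pol}(S)V^*. \tag{2.4}$$

A persistent normal component damps the retained singular values until one of them vanishes and a new direction can enter. The proof of the error bounds does not use (2.3).

### 2.4. Error bounds

Let $r\ge1$ and $\varepsilon_0\ge\dots\ge\varepsilon_r>0$. We assume that there are absolutely continuous curves $A^{[i]}$ with

$$\operatorname{rank}A^{[i]}(t)\le i\quad(0\le t\le T),\qquad\|A-A^{[i]}\|_V\le\varepsilon_i,\qquad i=0,\dots,r. \tag{2.5}$$

In particular $\|A\|_V\le\varepsilon_0$. The starting value satisfies $\operatorname{rank}Y_0\le k$ and $\|Y_0-A(0)\|\le\delta$.

For the differential equation, we assume that $F$ is continuous, that it has Lipschitz constant $L$ in its second argument, and that $A\in C^{p+1}[0,T]$. For given data, $A$ need only be absolutely continuous.

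**Theorem 2.1.** *Let these assumptions hold, and let $k\ge704\,r_{\rm eff}$ with $r_{\rm eff}$ from (1.3). Then, for every $h>0$ and $t_N\le T$,*

$$\|Y_N-A(t_N)\|\le c_0\delta+c_1\varepsilon_r+c_2h^p. \tag{2.6}$$

*The total truncation error $\sum_{n<N}\|Y_{n+1}-Z_n\|$ has a bound of the same form. The constants depend only on $L$, $T$, the nodes, and bounds for $\dot A,\dots,A^{(p+1)}$. For given data and the update (2.2),*

$$\|Y_N-A(t_N)\|\le2\delta+3\varepsilon_r. \tag{2.7}$$

The starting value $Y_0=\mathcal T_k(A(0))$ has $\delta\le3\varepsilon_r$, by (2.12) below. With this choice we obtain convergence rates in the rank.

**Corollary 2.2.** *In this setting, let $Y_0=\mathcal T_k(A(0))$ and $a>0$.*

(a) *If (2.5) holds for all $i$ with $\varepsilon_i=M(i+1)^{-a}$, then for $k\ge704(1+a)$ the error is at most $C(Mk^{-a}+h^p)$.*

(b) *If (2.5) holds for all $i$ with $\varepsilon_i=Me^{-i}$, then for $k\ge1408$ the error is at most $C(Me^{-c\sqrt k}+h^p)$.*

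*Here $c>0$ is absolute, and $C$ depends only on $a$ and the quantities listed in Theorem 2.1. For given data the term $h^p$ is absent.*

*Proof.* In case (a), $(r+1)^r/r!\le e^r$ gives $r_{\rm eff}\le(1+a)r$. In case (b), $r_{\rm eff}\le2r^2$. Take $r=\lfloor k/(704(1+a))\rfloor$ and $r=\lfloor\sqrt{k/1408}\rfloor$, respectively. ∎

The rate in (a) cannot be improved by any rank-$k$ approximation, even for constant $A$. Section 4 shows that the square root in (b) is sharp for this method.

### 2.5. Proof of Theorem 2.1

Let $X$ be a low-rank comparison curve. The task is to bound the sum of all thresholds. Shrinking by $\tau$ lowers $\|Y\|_*$ by at least $k\tau$, but the motion of $X$ can raise it again. The quantity $\|Y-X\|_*$ is unaffected by that motion, but shrinkage can increase it: the polar factors of $Y$ and $Y-X$ can be nearly opposite, even for $X$ of rank two.

We construct a function that behaves like $\|Y\|_*$ under shrinkage and is almost insensitive to the motion of $X$. It rests on the stability of polar factors under *multiplicative* perturbations. Bounds of this kind that are independent of the singular values are due to Li [12]. We need one that grows only logarithmically as the multiplier becomes singular.

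**Lemma 2.3.** *For invertible $n\times n$ matrices $G$ and $M$,*

$$\|\operatorname{pol}(GM)-\operatorname{pol}(M)\|^2\le2\big(\|G-I\|_*-\log|\det G|\big).$$

*The same holds with $MG$ in place of $GM$.*

*Proof.* Put $W=\operatorname{pol}(M)$ and $W'=\operatorname{pol}(GM)$. Then

$$W'^*GW=|GM|\,|M|^{-1}.$$

This product of two positive definite matrices has positive eigenvalues, and its determinant is $|\det G|$. Since $x\ge1+\log x$, its trace is at least $n+\log|\det G|$. Moreover,

$$|\operatorname{tr}W'^*(G-I)W|\le\|G-I\|_*.$$

Inserting both bounds in $\|W'-W\|^2=2n-2\operatorname{Re}\operatorname{tr}W'^*W$ proves the first claim. The second follows by taking adjoints. ∎

Fix integers $r_1,\dots,r_\ell\ge1$ and weights $\nu_1,\dots,\nu_\ell\in(0,1]$, and let

$$w=\sum_{j=1}^\ell r_j\big(2+\log(1/\nu_j)\big). \tag{2.8}$$

For a matrix $E$ and a tuple $\mathbf X=(X^1,\dots,X^\ell)$ of matrices of the same size, define

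$$B(E,\mathbf X)=\begin{pmatrix}E&\nu_1X^1&\cdots&\nu_\ell X^\ell\\ \nu_1X^1&-\nu_1^2X^1&&\\ \vdots&&\ddots&\\ \nu_\ell X^\ell&&&-\nu_\ell^2X^\ell\end{pmatrix}, \tag{2.9}$$

where blank blocks are zero. Note that $B$ is linear in $(E,\mathbf X)$.

**Lemma 2.4.** *Let $\operatorname{rank}X^j\le r_j$ and $X=\sum_jX^j$. Then*

$$f(Y)=\|B(Y-X,\mathbf X)\|_*-\|Y\|_*$$

*is Lipschitz continuous in the Frobenius norm, with constant $\sqrt{8w}$.*

*Proof.* By padding with zeros we may assume that the matrices are square. Take reduced SVDs $X^j=U_jS_jV_j^*$ with invertible $S_j$, omitting any $X^j=0$. Put

$$U=(U_1,\dots,U_\ell),\quad V=(V_1,\dots,V_\ell),\quad S=\operatorname{diag}(S_j),\quad\Theta=\operatorname{diag}(\nu_jI).$$

Then $B(Y-X,\mathbf X)=\operatorname{diag}(I,U_1,\dots,U_\ell)\,\widetilde B\,\operatorname{diag}(I,V_1,\dots,V_\ell)^*$, where

$$\widetilde B=\begin{pmatrix}Y-X&US\Theta\\ \Theta SV^*&-\Theta S\Theta\end{pmatrix}
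=\begin{pmatrix}I&-U\\0&\Theta\end{pmatrix}\begin{pmatrix}Y&0\\0&-S\end{pmatrix}\begin{pmatrix}I&0\\-V^*&\Theta\end{pmatrix}.$$

In particular, $B$ and $\widetilde B$ have the same nuclear norm.

Write the last product as $GMH$. The matrix $G-I$ has at most $\sum r_j$ nonzero columns, each of norm at most $\sqrt2$. Hence $\|G-I\|_*\le\sqrt2\sum r_j$. Also $-\log|\det G|\le\sum r_j\log(1/\nu_j)$. The same bounds hold for $H$. For invertible $Y$, two applications of Lemma 2.3 therefore give

$$\|\operatorname{pol}(\widetilde B)-\operatorname{pol}(M)\|\le2\sqrt{2w}.$$

At an invertible matrix, the gradient of the nuclear norm with respect to the real Frobenius inner product is the polar factor. Thus $\nabla f(Y)$ is the upper left block of $\operatorname{pol}(\widetilde B)-\operatorname{pol}(M)$, and $\|\nabla f(Y)\|\le\sqrt{8w}$.

A segment joining two invertible matrices contains only finitely many singular ones. Integration along it proves the Lipschitz bound for invertible arguments, and continuity extends it to all arguments. ∎

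The next two statements will be reused for tensors. For this purpose we write them with a norm $J$ and an integer $m$. In the matrix case, $J=\|\cdot\|_*$ and $m=1$. We shall use that $J(Z)\le m\sqrt q\,\|Z\|$ whenever $\operatorname{rank}Z\le q$.

**Lemma 2.5.** *Let $Y=\mathcal T_k(Z)$, with threshold $\tau$. If $\operatorname{rank}X\le q$ and $\operatorname{rank}Z^\circ\le2k$, then*

$$\|Y-X\|\le\|Z-X\|+\sqrt q\,\tau, \tag{2.10}$$

$$J(Y)\le J(Z^\circ)-k\tau+3m\sqrt k\,\|Z-Z^\circ\|, \tag{2.11}$$

$$\|Y-X\|\le2\|Z-X\|\qquad\text{if }k\ge5m^2q. \tag{2.12}$$

*Proof.* For fixed $\tau$, the map $\mathcal S_\tau$ is the proximal map of $\tau\|\cdot\|_*$ and is therefore nonexpansive. Together with $\|\mathcal S_\tau(X)-X\|\le\sqrt q\,\tau$, this gives (2.10).

The first $k$ singular values of $Z$ are at least $\tau$. By Mirsky's inequality, the vectors of singular values of $Z$ and $Z^\circ$ differ by at most $\|Z-Z^\circ\|$ in the Euclidean norm. Hence

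$$\|Z^\circ\|_*-\|\mathcal S_\tau(Z^\circ)\|_*\ge\sum_{j\le k}\min\{\sigma_j(Z^\circ),\tau\}\ge k\tau-\sqrt k\,\|Z-Z^\circ\|. \tag{2.13}$$

The difference $Y-\mathcal S_\tau(Z^\circ)$ has rank at most $3k$ and norm at most $\|Z-Z^\circ\|$. Since $1+\sqrt3\le3$, we obtain (2.11).

Finally, the Eckart–Young theorem gives $(k+1-q)\tau^2\le\|Z-X\|^2$. If $k\ge5m^2q$, then $\sqrt q\,\tau\le\|Z-X\|/(2m)$, and (2.12) follows from (2.10). ∎

A *product contraction* is a map $\mathcal KZ=K_1ZK_2$ with $\|K_1\|_2,\|K_2\|_2\le1$. Only the identity is needed for Theorem 2.1. The general case will serve for stiff problems.

**Proposition 2.6.** *Let $k\ge64m^2w$, $\operatorname{rank}Y_0\le k$, and $Y_{n+1}=\mathcal T_k(Z_n)$ with thresholds $\tau_n$, for arbitrary $Z_n$. Let $\mathcal K_n$ be product contractions, and let $X_n=\sum_jX_n^j$ with $\operatorname{rank}X^j_n\le r_j$. Put*

$$E_n=Y_n-X_n,\qquad\rho_n=\|Z_n-X_{n+1}-\mathcal K_nE_n\|,\qquad\rho=\|E_0\|+\sum_{n<N}\rho_n,$$

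$$\omega=\sum_j\nu_j\Big(\|X_0^j\|+\sum_{n<N}\|X^j_{n+1}-\mathcal K_nX_n^j\|\Big).$$

*Then*

$$\sqrt k\sum_{n<N}\tau_n\le7m\rho+\omega, \tag{2.14}$$

$$\|E_N\|\le\frac{18\rho+\omega}{11},\qquad\sum_{n<N}\|Y_{n+1}-Z_n\|\le12m\rho+2\omega. \tag{2.15}$$

*Proof.* Let $\Phi(E,\mathbf X)=\|B(E,\mathbf X)\|_*$ and $\Phi_n=\Phi(E_n,\mathbf X_n)$. The function $\Phi$ satisfies the triangle inequality, and $\Phi(E,0)=J(E)$.

Applying a product contraction to every block multiplies $B$ on both sides by contractions. Therefore $\Phi(\mathcal KE,\mathcal K\mathbf X)\le\Phi(E,\mathbf X)$. If $\operatorname{rank}X^j\le2r_j$, then $2r_j\le w$ and $m\sqrt w\le\sqrt k/8$ give

$$\Phi(0,\mathbf X)\le3\sum_j\nu_jJ(X^j)\le\tfrac38\sqrt k\sum_j\nu_j\|X^j\|.$$

These properties yield

$$\Phi_0\le m\sqrt{2k}\,\|E_0\|+\tfrac38\sqrt k\sum_j\nu_j\|X^j_0\|, \tag{2.16}$$

$$\Phi(\mathcal K_nE_n,\mathbf X_{n+1})\le\Phi_n+\tfrac38\sqrt k\sum_j\nu_j\|X^j_{n+1}-\mathcal K_nX^j_n\|. \tag{2.17}$$

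We next estimate the effect of the truncation. Since $\operatorname{rank}X_n\le w/2$, the matrix $Z_n^\circ=X_{n+1}+\mathcal K_nE_n$ has rank at most $k+w\le2k$. By (2.10),

$$\|Y_{n+1}-Z_n^\circ\|\le\rho_n+\sqrt{2k}\,\tau_n. \tag{2.18}$$

Apply Lemma 2.4 with the tuple $\mathbf X_{n+1}$ at the two points $Y_{n+1}$ and $Z^\circ_n$. With (2.11) and (2.18), we find

$$\begin{aligned}
\Phi_{n+1}-\Phi(\mathcal K_nE_n,\mathbf X_{n+1})&\le J(Y_{n+1})-J(Z_n^\circ)+m\sqrt{8w}\,\|Y_{n+1}-Z^\circ_n\|\\
&\le-\big(k-4m\sqrt{wk}\big)\tau_n+m\big(3\sqrt k+\sqrt{8w}\big)\rho_n\\
&\le-\tfrac12k\tau_n+\tfrac72m\sqrt k\,\rho_n.
\end{aligned}$$

Add (2.17), sum over $n$, and use (2.16) and $\Phi_N\ge0$. This proves (2.14).

By (2.10), $\|E_{n+1}\|\le\|E_n\|+\rho_n+\sqrt{w/2}\,\tau_n$, where $\sqrt{w/2}\le\sqrt k/(11m)$. Summation and (2.14) give the first bound in (2.15). The second follows in the same way from $\|Y_{n+1}-Z_n\|\le2\rho_n+\sqrt{2k}\,\tau_n$. ∎

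*Proof of Theorem 2.1.* (i) *Choice of the comparison curves.* Let $q_j=\lfloor r/2^j\rfloor$, and let $\ell$ be the first index with $q_\ell=0$. For $j=1,\dots,\ell$, set

$$X^j=A^{[q_{j-1}]}-A^{[q_j]},\qquad r_j=q_{j-1}+q_j,\qquad\nu_j=2^{-j}\varepsilon_r/\varepsilon_{q_j}.$$

We use $X_n^j=X^j(t_n)$ and $\mathcal K_n=I$. Then $X_n=A^{[r]}(t_n)$. Since $\|X^j\|_V\le2\varepsilon_{q_j}$, we have $\omega\le2\varepsilon_r$.

To bound $w$, let $\lambda_i=\log(\varepsilon_i/\varepsilon_r)$, which is nonincreasing in $i$. From $r_j\le3r2^{-j}$ we get

$$w=\sum_jr_j(2+j\log2+\lambda_{q_j})\le11r+\sum_jr_j\lambda_{q_j}.$$

The sets $I_j=\{i:q_{j+1}<i\le q_j\}$ for $1\le j<\ell$, together with $I_\ell=\{0\}$, are disjoint subsets of $\{0,\dots,r-1\}$. For $j<\ell$ we have $r_j\le3q_j+1\le7\lceil q_j/2\rceil=7|I_j|$, and $r_\ell=1$. Thus $r_j\lambda_{q_j}\le7\sum_{i\in I_j}\lambda_i$. It follows that $w\le11r_{\rm eff}$, so Proposition 2.6 applies.

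(ii) *Given data.* With $R=A-A^{[r]}$, the update (2.2) has $\rho_n=\|R(t_{n+1})-R(t_n)\|$. Hence $\rho\le\delta+\varepsilon_r$. Since $\|R(t)\|\le\varepsilon_r$, (2.15) gives (2.7).

(iii) *Differential equations.* Let

$$e_n=\|Y_n-A(t_n)\|,\qquad s_l=\max_i\|W_i^l-A(t_n+\xi_ih)\|.$$

By (2.12) with $X=A^{[r]}(t)$, every $Z$ satisfies

$$\|\mathcal T_k(Z)-A(t)\|\le2\|Z-A(t)\|+3\varepsilon_r.$$

The quadrature formulas with weights $a_{ij}$ and $b_j$ integrate $\dot A$ with error $O(h^{p+1})$. Therefore

$$s_0\le e_n+Ch,\qquad s_{l+1}\le2\big(e_n+ChLs_l+Ch^{p+1}\big)+3\varepsilon_r.$$

As $h\le T$, this gives $s_{p-1}\le C(e_n+\varepsilon_r+h^p)$, and then

$$\rho_n\le\|R(t_{n+1})-R(t_n)\|+Ch(e_n+\varepsilon_r+h^p).$$

By (2.15), for every $N$ with $t_N\le T$,

$$e_N\le2\delta+3\varepsilon_r+Ch\sum_{n<N}(e_n+\varepsilon_r+h^p).$$

The discrete Grönwall inequality proves (2.6). It follows that $\rho\le C(\delta+\varepsilon_r+h^p)$, and the second part of (2.15) bounds the total truncation error. ∎

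### 2.6. Remarks and extensions

**2.6.1. Other information on approximability.** Suppose that only $\varepsilon_0$ and $\varepsilon_r$ are known, and that $k\ge128r$. Use Proposition 2.6 with $\ell=1$, $X^1=A^{[r]}$, and $\nu_1=e^{2-k/(64r)}$. Then $\omega\le2\nu_1\varepsilon_0$, and for given data we obtain

$$\|Y_N-A(t_N)\|\le2\delta+3\varepsilon_r+2e^{-k/(64r)}\varepsilon_0. \tag{2.19}$$

This has the form sought in [9, section 2.6.1], up to a term that is exponentially small in $k/r$.

Condition (2.5) can also be derived from singular values alone. Let $A\in C^{p+1}$, and let every $A(t)$ be within $\eta\le1$ of a matrix of rank at most $i$. Interpolate these matrices by continuous piecewise polynomials of degree $p$ on a mesh of width $H$. The resulting curve has rank at most $(p+1)i$, and its error in $\|\cdot\|_V$ is $O(\eta/H+H^p)$. Optimizing $H$ shows that one may take $\varepsilon_{(p+1)i}=C\eta^{p/(p+1)}$.

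**2.6.2. The time-continuous limit.** Take $p=1$ and $\xi_1=0$, and fix $k$ as in Theorem 2.1. Since $\tau_n\le h\|F(t_n,Y_n)\|$, (2.10) gives

$$\|Y_{n+1}-Y_n\|\le(1+\sqrt k)\,h\|F(t_n,Y_n)\|.$$

The piecewise linear interpolants are thus uniformly bounded and uniformly Lipschitz. A subsequence converges uniformly as $h=T/N\to0$. Every such limit $Y$ has rank at most $k$. By Theorem 2.1 and the lower semicontinuity of total variation,

$$\max_t\|Y(t)-A(t)\|+\int_0^T\|\dot Y-F(t,Y)\|\,dt\le C(\delta+\varepsilon_r).$$

By (2.3), $Y$ solves (2.4) on the open set of times where its rank is $k$. The integral of the normal component over this set is therefore $O(\delta+\varepsilon_r)$. For the damped equation, an integrated form of (1.2) along the trajectory is thus a conclusion. We do not claim uniqueness of the limit.

**2.6.3. Stiff linear parts.** Let $F(t,Y)=\mathcal LY+F_1(t,Y)$, where $e^{t\mathcal L}$ is a product contraction for $t\ge0$ and $F_1$ has Lipschitz constant $L$. Use

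$$Z_n=e^{h\mathcal L}\big(Y_n+hF_1(t_n,Y_n)\big),$$

and assume (2.5) in the norm $\|R(0)\|+\int_0^T\|\dot R-\mathcal LR\|\,dt$. Suppose that $g(t)=F_1(t,A(t))$ is continuously differentiable with $\|\dot g-\mathcal Lg\|\le M$. With $\mathcal K_n=e^{h\mathcal L}$, variation of constants gives $\omega\le2\varepsilon_r$, $\|R(t)\|\le\varepsilon_r$, and

$$\rho_n\le\int_{t_n}^{t_{n+1}}\|\dot R-\mathcal LR\|\,dt+hLe_n+\tfrac12Mh^2.$$

The same proof yields (2.6) with $p=1$ and constants depending only on $L$, $M$, and $T$. There is no restriction on $h\|\mathcal L\|$.

**2.6.4. Safeguarding the projector-splitting integrator.** Let $\widetilde Y_n$ be any approximation of $Z_n$ of rank at most $k$, such as the result of a projector-splitting step. Put $\tau=14\|Z_n-\widetilde Y_n\|/\sqrt k$, and define

$$Y_{n+1}=\begin{cases}\mathcal S_\tau(\widetilde Y_n)&\text{if }\tau\le\sigma_k(\widetilde Y_n),\\ \mathcal T_k(Z_n)&\text{otherwise.}\end{cases}$$

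The proofs of (2.10) and (2.11) apply to any threshold between $\sigma_{k+1}$ and $\sigma_k$. Hence Proposition 2.6 holds with $\widetilde Y_n$ in place of $Z_n$ at the steps of the first kind. This replaces $\rho$ by a number $\rho'$ satisfying

$$\rho'\le\rho+\frac{\sqrt k}{14}\sum_n\tau_n\le\rho+\frac{\rho'}2+\frac\omega{14}.$$

Thus $\rho'\le2\rho+\omega/7$, and (2.6) remains valid with larger constants.

## 3. The shrinkage integrator for tensor trains

We now apply the truncation to each unfolding of a tensor in turn and show that the error bounds carry over.

### 3.1. The truncation sweep

For $Z\in\mathbb C^{n_1\times\dots\times n_d}$, let $m=d-1$ and consider the unfoldings

$$Z^{\langle i\rangle}\in\mathbb C^{(n_1\cdots n_i)\times(n_{i+1}\cdots n_d)},\qquad i=1,\dots,m.$$

Their ranks are the tensor train ranks [17]. We set

$$\operatorname{rank}Z=\max_i\operatorname{rank}Z^{\langle i\rangle},\qquad J(Z)=\sum_{i=1}^m\|Z^{\langle i\rangle}\|_*.$$

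Product contractions are now maps $K_1\otimes\dots\otimes K_d$ with $\|K_i\|_2\le1$.

Let $\mathcal S^i_\tau$ apply $\mathcal S_\tau$ to the $i$th unfolding. Starting from $Z^{(0)}=Z$, define

$$\tau^{(i)}=\sigma_{k+1}\big((Z^{(i-1)})^{\langle i\rangle}\big),\qquad Z^{(i)}=\mathcal S^i_{\tau^{(i)}}(Z^{(i-1)}),\qquad\mathcal T_k(Z)=Z^{(m)}.$$

The *threshold* of the sweep is $\tau=\sum_i\tau^{(i)}$. Computationally, this is the rounding algorithm of [17] with shrinkage in place of each truncated SVD.

We need a monotonicity property; cf. [4]. The map $\mathcal S^i_\tau$ multiplies $Z^{\langle i\rangle}$ by a contraction, which can be placed either on the left or on the right. The left form multiplies every unfolding with index above $i$ by a contraction, and the right form does so for every index below $i$. Hence *no singular value of any unfolding increases*. In particular, $\operatorname{rank}\mathcal T_k(Z)\le k$.

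The integrator is that of section 2.2 with this map $\mathcal T_k$.

### 3.2. Error bounds

**Theorem 3.1.** *Let the assumptions of section 2.4 hold for tensors, and let*

$$k\ge704\,(d-1)^2\,r_{\rm eff}.$$

*Then (2.6) holds for the differential equation, and (2.7) holds for given data. The constants depend only on the quantities listed in Theorem 2.1, with no further dependence on $d$ or on the mode sizes.*

*Proof.* We first verify Lemma 2.5. Applying the matrix bound (2.10) at each of the $m$ stages gives (2.10) for tensors. If $k\ge5m^2q$, each stage increases the distance to $X$ by a factor of at most $1+1/(2m)$. Since $(1+1/(2m))^m<2$, we get (2.12).

For (2.11), apply the thresholds $\tau^{(i)}$ determined by $Z$ also to $Z^\circ$. This produces tensors $Z^{\circ(i)}$ of rank at most $2k$. By nonexpansiveness, $\|Z^{(i)}-Z^{\circ(i)}\|\le\|Z-Z^\circ\|$. Using (2.13) for the $i$th unfolding and monotonicity for the others, we find

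$$J(Z^{\circ(i)})\le J(Z^{\circ(i-1)})-k\tau^{(i)}+\sqrt k\,\|Z-Z^\circ\|.$$

Summing over $i$ and adding $J(Z^{(m)}-Z^{\circ(m)})\le m\sqrt{3k}\,\|Z-Z^\circ\|$ proves (2.11).

Next, define

$$\Phi(E,\mathbf X)=\sum_{i=1}^m\|B(E^{\langle i\rangle},\mathbf X^{\langle i\rangle})\|_*.$$

By Lemma 2.4, $Y\mapsto\Phi(Y-X,\mathbf X)-J(Y)$ has Lipschitz constant $m\sqrt{8w}$. A product contraction of tensors is a product contraction of each unfolding. The proof of Proposition 2.6 therefore applies as written.

The first bound in (2.15) does not contain $m$, so steps (i)–(iii) in the proof of Theorem 2.1 give the stated error bounds. ∎

Corollary 2.2 thus holds for tensor trains with $k/(d-1)^2$ in place of $k$, and section 2.6.3 carries over as well.

For many-body Schrödinger equations, $L$ grows with $d$, and the exponential factor from Grönwall's inequality matters. A polynomial increase in the rank removes it. The following result applies, for example, to exact or implicit midpoint steps for $\dot A=-\mathrm iHA$ with a self-adjoint operator $H$ of norm at most $L$.

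**Corollary 3.2.** *Let $Z_n=\Psi_n(Y_n)$, where $\Psi_n$ is nonexpansive and $\Psi_n-I$ has Lipschitz constant $hL$. Assume (2.5), the conditions on $Y_0$ in section 2.4, and*

$$k\ge(d-1)^2\max\{704\,r_{\rm eff},\ 196\,rL^2T^2\}.$$

*Then, for $t_N\le T$, we have $\|Y_N-A(t_N)\|\le4\zeta$, where*

$$\zeta=\delta+(1+LT)\varepsilon_r+\sum_{n<N}\|\Psi_n(A(t_n))-A(t_{n+1})\|.$$

*Proof.* Use the comparison curves from step (i) of the proof of Theorem 2.1. The Lipschitz bound on $\Psi_n-I$ gives

$$\|E_0\|+\sum_{n<N}\|\Psi_n(X_n)-X_{n+1}\|\le\zeta,\qquad\rho\le\zeta+LT\bar e,$$

where $\bar e=\max_{n\le N}\|E_n\|$. Put $\theta=m\sqrt{r/k}$, so that $\theta\le1/26$ and $7\theta LT\le1/2$. Nonexpansiveness, (2.10), and (2.14) yield

$$\bar e\le\zeta+\sqrt r\sum_n\tau_n\le\zeta+\theta\,(7\zeta+7LT\bar e+2\varepsilon_r).$$

Hence $\bar e\le3\zeta$, and the error is at most $\bar e+\varepsilon_r\le4\zeta$. ∎

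## 4. Lower bounds

We return to given matrices and show that the last term in (2.19) cannot be removed by a different treatment of the singular values.

### 4.1. Statement and consequences

A *singular value rule of rank $k$* is a map

$$\mathcal T:\ \sum_j\sigma_ju_jv_j^*\ \mapsto\ \sum_j\widehat\sigma_ju_jv_j^*,$$

where $(\widehat\sigma_j)$ is an arbitrary function of $(\sigma_j)$ such that $0\le\widehat\sigma_j\le\sigma_j$, equal singular values receive equal values, and at most $k$ of the $\widehat\sigma_j$ are nonzero. No continuity or homogeneity is required. We use $\mathcal T$ in (2.1)–(2.2), with $T=1$ and $h=1/N$.

**Theorem 4.1.** *There are absolute constants $\alpha_0\ge2$ and $C$ with the following property. Let $12\le r\le k$, $\alpha\ge\alpha_0$, and $N\ge1$, and let $\mathcal T$ be a singular value rule of rank $k$. Then there are piecewise linear curves $A$ and $X$ of square matrices of size at most $2k$, with $A(0)=Y_0=0$, $\|A\|_V\le1$, and $\operatorname{rank}X(t)\le r$, such that the error $e_N=\|Y_N-A(1)\|$ satisfies*

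$$e_N\ge\alpha^{-48k/r},\qquad\|A-X\|_V\le\frac1N+\frac{C\sqrt{k/r}}{\alpha}\,e_N. \tag{4.1}$$

*For $\mathcal T=\mathcal T_k$, the last term in (4.1) can be omitted.*

Suppose that a rule satisfies $e_N\le M\varepsilon_r+\eta\,\varepsilon_0$ for all data starting at zero and all $N$. Choosing $\alpha=\max\{\alpha_0,2CM\sqrt{k/r}\}$ and letting $N\to\infty$ gives

$$\eta\ge\tfrac12\alpha^{-48k/r}>0.$$

Thus no rank depending only on $r$ guarantees an error $O(\varepsilon_r)$. For fixed $M$, no rule improves the exponent $k/r$ in (2.19) by more than a factor $O(1+\log(k/r))$. For $\mathcal T_k$ we may take $\alpha=\alpha_0$, so the exponent is sharp up to a constant.

The square root in Corollary 2.2(b) is sharp as well. For $k\ge144$, take $r=\lceil\sqrt k\rceil$, $\alpha=\alpha_0$, and $N\ge e^{2k}$. Multiply the example for $\mathcal T_k$ by $e^{-r}$, which is allowed because $\mathcal T_k$ is positively homogeneous. The resulting curve satisfies (2.5) with $\varepsilon_i=e^{-i}$ for all $i$: use $0$ for $i<r$, $X$ for $r\le i<2k$, and the curve itself for $i\ge2k$. Its error is at least $e^{-C\sqrt k}$.

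These statements do not cover methods with additional memory or random sketches.

### 4.2. Proof of Theorem 4.1

A perturbation of rank two can change the phases of all singular directions of a matrix with geometrically decreasing singular values. The effect is related to Anderson's orthogonality catastrophe [1].

**Lemma 4.2.** *Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_q)$ with $\sigma_{j+1}=\sigma_j/\alpha^2>0$ and $\alpha$ larger than an absolute constant. There are matrices $E(\varphi)$, continuous in $\varphi\in\mathbb R^q$, with the same singular values as $\Sigma$ and with $\operatorname{rank}(\Sigma-E(\varphi))\le2$, such that*

$$\big|\sigma_j(E(\varphi)-D)-\sigma_j+\gamma_j\cos\varphi_j\big|\le C_0\,\gamma/\alpha \tag{4.2}$$

*for all $j$ and all $D=\operatorname{diag}(\gamma_j)$ with $0\le\gamma_j\le\gamma\le\sigma_q/\alpha$. The constant $C_0$ is absolute.*

*Proof.* All $O$-terms below are uniform in $q$. Let $z=(\sigma_i^{1/2})_i$, let $Q$ be the orthogonal projection onto $z^\perp$, and put $M=Q\Sigma$. We determine the singular vectors of $M$.

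For $j<q$, let $\mu=\xi\sigma_j/\alpha$ with $\frac12\le\xi\le2$, and put $x_i=\sigma_i/\mu=\alpha^{2(j-i)+1}/\xi$. Separating the terms $i=j$ and $i=j+1$ gives

$$\mu\sum_i\frac{\sigma_i}{\sigma_i^2-\mu^2}=\sum_i\frac{x_i}{x_i^2-1}=\frac{\xi-\xi^{-1}}\alpha+O(\alpha^{-3}).$$

For large $\alpha$ this expression has a zero $\mu=\mu_j$ in the stated range. The vector $u=(\mu_j^2-\Sigma^2)^{-1}z$ is then orthogonal to $z$, and

$$M^*u=\Sigma u,\qquad M\Sigma u=Q(\mu_j^2u-z)=\mu_j^2u.$$

Normalizing $u$ and $\Sigma u$ gives singular vectors $u_j$ and $v_j$ for the singular value $\mu_j$. The moduli of their entries are proportional to $x_i^{1/2}/|x_i^2-1|$ and $x_i^{3/2}/|x_i^2-1|$, respectively. Summing geometric series, we obtain

$$u_j=\pm e_{j+1}+O(1/\alpha),\qquad v_j=\pm e_j+O(1/\alpha).$$

The same formulas hold for the null vectors $u_0=z/\|z\|$ of $M^*$ and $v_q=\Sigma^{-1}z/\|\Sigma^{-1}z\|$ of $M$. Since the $\mu_j$ are distinct, $(u_0,\dots,u_{q-1})$ and $(v_1,\dots,v_q)$ are orthonormal bases.

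Let $g_0=1$ and $g_j=e^{\mathrm i\varphi_j}g_{j-1}$. Define

$$G=\sum_{j=0}^{q-1}g_ju_ju_j^*,\qquad H=\sum_{j=1}^qg_jv_jv_j^*,\qquad E(\varphi)=G\Sigma H^*.$$

The matrices $G$ and $H$ are unitary, and $GMH^*=M$. As $\Sigma-M$ has rank one, $\Sigma-E(\varphi)$ has rank at most two.

We have $Ge_j=g_{j-1}e_j+O(1/\alpha)$ and $He_j=g_je_j+O(1/\alpha)$. Hence

$$(G^*DH)_{jj}=\gamma_je^{\mathrm i\varphi_j}+O(\gamma/\alpha).$$

The singular values of $E(\varphi)-D$ are those of $\Sigma-G^*DH$. In the Hermitian dilation of $\Sigma$, the eigenvalue $\sigma_j$ is separated from all others by at least $\sigma_j/2$. The perturbation has spectral norm at most $\gamma\le\sigma_j/\alpha$. The expansion of a simple eigenvalue therefore gives

$$\sigma_j(E(\varphi)-D)=\sigma_j-\operatorname{Re}(G^*DH)_{jj}+O(\gamma^2/\sigma_j),$$

which proves (4.2). ∎

*Proof of Theorem 4.1.* Let $b=\lfloor r/12\rfloor$ and $q=\lfloor k/b\rfloor+1$. Then $k<qb\le2k$ and $q\le24k/r$. We construct $q\times q$ matrices and identify each with its Kronecker product with $I_b$. This multiplies ranks by $b$ and norms by $\sqrt b$. We restore these factors at the end.

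Put $s=1/(4N\sqrt b)$ and $Z=\operatorname{diag}(\sigma_j)$, where $\sigma_j=s\alpha^{-2(j-1)}$. Then $\|Z\|\le2s$, and

$$\mathcal T(Z)=Z-D,\qquad D=\operatorname{diag}(\gamma_j),\qquad0\le\gamma_j\le\sigma_j.$$

Let $\gamma=\gamma_{j_*}$ be the largest $\gamma_j$. Since $qb>k$, the rule removes at least one $\sigma_j$ completely, and so $\gamma\ge\sigma_q$.

Call an index *exceptional* if it equals $j_*$ or satisfies $\gamma/\alpha<\sigma_j<\alpha\gamma$. There are at most two such indices. The remaining indices are *small*, with $\sigma_j\le\gamma/\alpha$, or *large*, with $\sigma_j\ge\alpha\gamma$. The large indices form at most two runs of consecutive integers.

Define a block diagonal matrix $E$ as follows. It is zero on the exceptional indices and equals $Z$ on the small ones. On each run of large indices, it is the matrix of Lemma 4.2 with all $\varphi_j=\pi/2$. Write $D=D'+D''$, where $D''$ is the exceptional part.

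On each run, align the singular vectors of $E$ with those of $E-D'$. This gives a map $\mathcal UM=UMV^*$ with block diagonal unitary matrices $U$ and $V$ that equal the identity outside the runs. By (4.2) and the geometric decay of the small $\sigma_j$,

$$\beta:=\|\mathcal UE-(E-D')\|\le C\sqrt q\,\gamma/\alpha. \tag{4.3}$$

For $\mathcal T_k$ we can achieve $\beta=0$. In this case all $\gamma_j$ equal $\sigma_q$. We take $j_*=q$, so that all other indices are large. If $\alpha>C_0$, then (4.2) shows that $\sigma_j(E(\varphi)-D')-\sigma_j$ is negative when $\varphi_j=0$ and positive when $\varphi_j=\pi$. By the Poincaré–Miranda theorem, these $q-1$ continuous functions have a common zero in $[0,\pi]^{q-1}$. We use that value of $\varphi$ instead.

Now set $A_0=X_0=R_0=0$ and, for $n\ge1$,

$$X_n=\mathcal U^{n-1}(Z-E)+(n-1)D'',\qquad R_n=\mathcal U^{n-1}E+\sum_{i=0}^{n-2}\mathcal U^iD',$$

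$$A_n=X_n+R_n=\mathcal U^{n-1}Z+\sum_{i=0}^{n-2}\mathcal U^iD.$$

The rule commutes with $\mathcal U$. By induction,

$$Y_{n-1}+A_n-A_{n-1}=\mathcal U^{n-1}Z,\qquad Y_n=\mathcal U^{n-1}(Z-D).$$

Consequently $\|A_n-A_{n-1}\|\le4s$. Moreover, $A_N-Y_N=\sum_{i<N}\mathcal U^iD$ has the diagonal entry $N\gamma$ at position $j_*$.

Each $X_n$ has rank at most six, namely two on each run and two on the exceptional indices. The remainder satisfies $\|R_1\|\le2s$ and $\|R_{n+1}-R_n\|=\beta$ for $n\ge1$.

Interpolate linearly between the times $n/N$ and restore the factor $I_b$. Then $\operatorname{rank}X(t)\le12b\le r$ and $\|A\|_V\le4sN\sqrt b=1$. Finally,

$$e_N\ge N\gamma\sqrt b=\frac\gamma{4s}\ge\alpha^{-2q},\qquad\|A-X\|_V\le\sqrt b\,(2s+N\beta)\le\frac1N+\frac\beta\gamma\,e_N.$$

With (4.3) and $q\le24k/r$ this proves (4.1), and $\beta=0$ gives the statement for $\mathcal T_k$. ∎
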